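# Optimal On/Off-Switching of a Gas Valve with State Constraints at Low Mach Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize the switching times of one on/off valve in an infinite frictionless pipe governed by the isentropic Euler equations, $1<\gamma<3$. The pressure must satisfy a pointwise upper bound, and the tracking functional is convex with subquadratic growth. The initial state is a perturbation of size $\delta$ of a gas at rest, continuous away from the valve. Let $\delta\to0$, and let the number $n$ of admissible switching cycles satisfy $n\to\infty$ and $\delta n\to\kappa<\infty$. We prove that, up to a vanishing tolerance in the constraint, the globally optimal values converge to the value of an explicit convex problem for a duty cycle and a switching frequency. Locally periodic switching is asymptotically optimal, and we determine to leading order how many cycles a given pressure bound requires. The main tool is a pointwise, one-sided form of weakly nonlinear geometric optics. It is uniform over all switching patterns and needs no bound on the total variation, no lower bound on the density and no nondegeneracy of shocks.

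## 1 Introduction

Our subject is the problem
$$\min\ J(y):=\int_{(0,T]}\int_{-L}^{L}\psi(t,x,y(t,x))\,dx\,d\mu(t). \tag{$P_{\delta,\varepsilon}$}$$
Here $y=(r,m):=\delta^{-1}(\rho-1,q)$, and the density $\rho$ and mass flow $q=\rho u$ form an entropy solution of
$$\rho_t+q_x=0,\qquad q_t+(\rho u^2+p(\rho))_x=0 \tag{1.1a}$$
on $\mathbb R$ during on-phases and on $\mathbb R\setminus\{0\}$ during off-phases, with
$$q(t,0\pm)=0\quad\text{during off-phases}, \tag{1.1b}$$
$$W_\pm(0,\cdot)=w_\pm . \tag{1.1c}$$
The switching times $\sigma$ and the state are constrained by
$$\sigma\in\Sigma_{n_\delta}, \tag{1.2}$$
$$r(t,x)\le\bar r(t,x)+\varepsilon\quad\text{for all }t\in[t_1,T]\text{ and a.a. }x\in[-L,L]. \tag{1.3}$$

The set $\Sigma_n$ consists of all vectors $0\le\sigma^1_{\rm off}<\sigma^1_{\rm on}<\sigma^2_{\rm off}<\dots\le T$ with at most $n$ off-phases $(\sigma^i_{\rm off},\sigma^i_{\rm on})$. We write $\omega_\sigma$ for the indicator function of the on-phases, continued beyond $T$ by its last value. The pressure is $p=\rho^\gamma/\gamma$, so (1.3) is an upper pressure bound. We set
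$$\theta=\frac{\gamma-1}2,\qquad \lambda=\frac{3-\gamma}{2(\gamma-1)},\qquad \beta=\frac{\gamma+1}4,\qquad W_\pm=\frac1\delta\Big(\frac{\rho^\theta-1}{\theta}\pm u\Big),$$
with $u=0$ at vacuum. Thus $W_\pm$ are scaled Riemann invariants and $\delta$ is the scale of the Mach number.

**Assumption 1.** *We have $1<\gamma<3$. The functions $w_\pm$ do not depend on $\delta$, satisfy $|w_\pm|\le M$, and are uniformly continuous on each half-line. They are compatible with an open or a closed valve: either both are continuous at $0$, or $w_+=w_-$ at $0-$ and at $0+$.*

**Assumption 2.** *We have $L>T$ and $0\le t_1\le T$, and $\mu$ is a finite nonnegative measure. The functions $\psi$ and $\bar r$ are continuous up to $x=0$ from either side. Moreover $\psi$ is convex in $y$, and $0\le\psi\le C(1+|y|^{p_0})$ for some $p_0<2$. Finally, $n_\delta\to\infty$ and $\delta n_\delta\to\kappa\in[0,\infty)$ as $\delta\to0$.*

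Observation at a single time corresponds to $t_1=T$ and a Dirac measure $\mu$. The constraint is switched off wherever $\bar r>M$. A quadratic tracking term has to be continued with slower growth outside a large ball, which does not change the limit problem below.

For scalar balance laws, Pfaff and Ulbrich [16] developed a sensitivity calculus for switching times. Schmitt and Ulbrich [18, 19] added state constraints and obtained necessary conditions at local optima with nondegenerate shocks. For systems, a sensitivity calculus is available for generalized Riemann problems [1], and coupling conditions for valves are studied in [4]. On/off controls are compared with continuous ones in [11] for semilinear systems and in [10] for traffic signals. These results do not say how often, or in which pattern, a valve must be switched to respect a pressure bound.

We answer this question at low Mach number. Each closure emits a pressure surge, and the surges steepen into shocks and wear each other down. If the valve runs through $\nu/\delta$ cycles per unit time, the smallest possible excess of $r$ over its local mean, once the surges have merged, is
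$$\frac1{(\gamma+1)\,\nu\,|x|}.$$
For periodic signals this is the saturation law of nonlinear acoustics [9]. We show that entropy solutions of (1.1) obey it pointwise and that no other pattern does better. This leads to the convex limit problem (Theorem 3.1), to necessary and sufficient conditions for its global optima (Theorem 3.2), and to the minimal number of cycles (Corollary 3.1). We do not treat friction, several valves or lower pressure bounds, and we obtain no rate in $\delta$.

The analysis rests on Theorem 2.1. Weakly nonlinear geometric optics has been justified in $L^1$ for BV solutions of Cauchy problems [7, 20, 3] and for bounded solutions of scalar laws [2]. An $L^1$ estimate does not control (1.3), and the BV theory is not available for the solutions considered here. Our proof recasts Dafermos' argument with backward characteristics [5] in terms of test functions. The idea of playing a potential against an entropy appears, for Burgers' equation, in [6]. For $\gamma=3$, one-sided bounds on Riemann invariants were obtained in [8] by De Giorgi's method.

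### 1.1 Existence of entropy solutions

In our scaling, the weak entropy pairs of [15] are
$$\eta_g=\int g(\zeta)\chi\,d\zeta,\qquad Q_g=\int g(\zeta)\,v\,\chi\,d\zeta,$$
where
$$\chi=(W_+-\zeta)_+^\lambda\Big(1+\tfrac{\theta\delta}2(\zeta+W_-)\Big)_+^\lambda,\qquad v=1+\delta\big(\beta W_+-(1-\beta)W_--\theta(W_+-\zeta)\big). \tag{1.4}$$
If $g$ is convex, then $\eta_g$ is convex in $V=(\rho,q)$. Affine $g$ give mass and momentum, and a quadratic $g$ gives the mechanical energy [15]. From now on $\delta$ is small. The set $\mathcal D=\{V:W_\pm\le M\}$ is compact and convex, and it contains the vacuum.

**Definition 1.** A weakly* continuous map $V:[0,T]\to L^\infty(\mathbb R;\mathcal D)$ satisfying (1.1c) is an *entropy solution* if the following holds. On each on-phase $(t',t'')$,
$$\iint\big(\eta_g\varphi_t+Q_g\varphi_x\big)\,dx\,dt+\int(\eta_g\varphi)(t',x)\,dx\ge0$$
for all convex $g$ and all $0\le\varphi\in C^1_c([t',t'')\times\mathbb R)$. On each off-phase, the same holds for both functions obtained by restricting $V$ to a half-line and extending $\rho$ evenly and $q$ oddly.

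**Theorem 1.1.** *Under Assumption 1, there is an entropy solution for every $n$ and every $\sigma\in\Sigma_n$.*

*Proof.* By [14], for Cauchy data in $\mathcal D$ a subsequence of the vanishing viscosity approximations converges a.e. to a solution in $\mathcal D$ that satisfies these inequalities. The viscous problem preserves reflection symmetry. Apply this to one phase after another. □

Uniqueness is not needed. In $(P_{\delta,\varepsilon})$ we minimize over all pairs $(\sigma,y)$, while the controls constructed below work for every associated solution.

By the entropy inequalities, $Q_g$ has weak* traces at $x=0\pm$. For every $t$ and every Lipschitz $\varphi\ge0$ with bounded support,
$$\Big[\int_0^\infty\eta_g\varphi\,dx\Big]_0^t\le\int_0^tQ_g(t',0+)\varphi(t',0)\,dt'+\int_0^t\!\!\int_0^\infty(\eta_g\varphi_t+Q_g\varphi_x). \tag{1.5}$$
The same holds on $x<0$ with boundary flux $-Q_g(t',0-)$. For $x<0$, let $\tilde V$ equal $V$ during on-phases and the mirror image of $V|_{x>0}$ during off-phases. Definition 1 gives
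$$Q_g(t,0+)\le\tilde Q_g(t,0-). \tag{1.6}$$

## 2 Structure of the solutions

In this section Assumption 1 holds and $L>T$ is arbitrary. All constants and all terms $o(1)$ as $\delta\to0$ are uniform in $n$, $\sigma$ and the solution. The reflection $(x,u)\mapsto(-x,-u)$ exchanges $W_+$ and $W_-$, so each statement about one of them has a mirror image.

### 2.1 Approximation by Burgers' equation

The waves arriving at the valve at time $s$ are $A(s)=w_+(-s)$ and $B(s)=w_-(s)$. In linear acoustics, $W_+(t,x)=F(x-t)$ for $x>0$, where
$$F(\xi)=w_+(\xi)\quad(\xi>0),\qquad F(-s)=B(s)+\omega_\sigma(s)\big(A(s)-B(s)\big)\quad(s>0).$$
Let $S_\tau$ be the entropy semigroup of $F_\tau+\beta FF_\xi=0$. By the Lax–Oleinik formula [13],
$$(S_\tau F)(\xi)=\frac{\xi-\xi_0}{\beta\tau},\quad\text{where $\xi_0$ is the largest minimizer of }\ \xi'\mapsto\frac{(\xi-\xi')^2}{2\beta\tau}+\int_0^{\xi'}F. \tag{2.1}$$
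For $x<0$ put $U_+^\varepsilon=w_+(x-t)$. For $x>0$ put
$$U^\varepsilon_+=(S_{\delta\tau}F)(x-t-\delta\vartheta-\delta\varepsilon^2),\qquad\tau=\min(t,x),\qquad\vartheta=-\frac{1-\beta}2\int_{|x-t|}^{x+t}w_- .$$
Define $U_-^\varepsilon$ by reflection.

Let $W^*_\pm(t,x)$ be the limit of the essential suprema of $\max(W_\pm,-M)$ over shrinking space-time neighborhoods of $(t,x)$. The sets $\{V\in\mathcal D:W_\pm\le a\}$, $a\ge-M$, are closed and convex. Hence $W_\pm(t,\cdot)\le W_\pm^*(t,\cdot)$ a.e., for every $t$.

**Theorem 2.1.** *(a) Let $0<\varepsilon<1$. If $\delta$ is small enough, then for all $n$, all $\sigma\in\Sigma_n$ and all entropy solutions,*
$$W^*_\pm\le U^\varepsilon_\pm+3\varepsilon\qquad\text{for }\varepsilon\le t\le T,\ \ \varepsilon\le|x|\le L.$$
*(b) For each $t\in(0,T]$, we have $\|W_\pm(t)-U^0_\pm(t)\|_{L^1(-L,L)}=o(1)$.*

### 2.2 Auxiliary estimates

Write $W=(W_+,W_-)$ and $N=\delta^{-2}\big(\rho u^2+p(\rho)-p(1)-(\rho-1)\big)$. For $x\ne0$ the equations read
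$$\partial_t(r\pm m)\pm\partial_x(r\pm m+\delta N)=0. \tag{2.2}$$
Taylor expansion at $(1,0)$, compactness of $\mathcal D$ and convexity of $\rho^{1+\theta}$ give
$$\delta|W|\le C,\qquad |N|\le C|W|^2,\qquad r\pm m=W_\pm+O(\delta|W|^2),\qquad r\pm m\le\rho W_\pm. \tag{2.3}$$

**Lemma 2.1.** *For all $t$, $\|W(t)\|_{L^2(-L,L)}\le C$.*

*Proof.* The relative energy $\mathcal E=\frac12\rho u^2+(p(\rho)-p(1)-\rho+1)/(\gamma-1)$ is comparable to $\delta^2|W|^2$ on $\mathcal D$. Its flux $u(\mathcal E+p(\rho)-p(1))$ is $O(\mathcal E)$. Since $\mathcal E$ is even in $u$, a closed valve contributes no boundary term. Test with $e^{-|x|}$ and apply Gronwall's inequality. □

**Lemma 2.2.** *For $c\in\{0,1\}$, regard $\Pi_c=\rho(u-c)^2+p$ as a function of $W$. There is $c_0>0$ such that, for all states in $\mathcal D$ and all $b\ge W_-$ with $|b|\le M+1$,*
$$\Pi_c(W)\le\Pi_c(M,b)-c_0\delta(b-W_-).$$

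*Proof.* We have $\partial\Pi_c/\partial W_\pm=\frac\delta2\rho^{1-\theta}(u-c\pm\rho^\theta)^2\ge0$. Raise $W_+$ to $M$, and then raise $W_-$ to $b$. On the second segment the derivative is at least $\delta/4$ wherever $\delta|W_-|$ is below a fixed constant. The whole segment has length at most $C/\delta$. □

**Lemma 2.3.** *Let $0<\varepsilon<1$. For small $\delta$ and $|x|\le L$,*
$$W_+^*(t,x)\le w_+(x-t)+\varepsilon\quad(x<0),\qquad W_+^*(t,x)\le\operatorname*{ess\,sup}_{|\xi-(x-t)|\le\varepsilon}F(\xi)+\varepsilon\quad(x>0).$$

*Proof.* Fix a point $(t_*,x_*)$, let $\xi_*=x_*-t_*$, and let $a$ be the asserted bound. Take $g=(\zeta-a)_+$. Where $g\chi>0$, formula (1.4) gives
$$v\ge1-C\delta,\qquad\rho(v-u)\le\rho^{1+\theta}\le1+C\delta.$$
Let $X$ be the mass coordinate: $X_x=\rho$, $X_t=-q$, $X(0,0)=0$. It is nondecreasing in $x$, and $X=x+O(\delta)$ locally by Lemma 2.1. For small fixed $h>0$, the function
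$$\varphi=\Big(h+\min\big\{\xi_*-x+(1-C\delta)t,\ X-(1+C\delta)t-\xi_*\big\}\Big)_+$$
satisfies $\eta_g\varphi_t+Q_g\varphi_x\le0$. It is positive near $(t_*,x_*)$ and is supported in $|x-t-\xi_*|\le2h$.

Apply (1.5) on $x<0$. The initial term vanishes and $-Q_g(\cdot,0-)\le0$. Hence $\eta_g=0$ near $(t_*,x_*)$, which means $W_+\le a$ there.

On $x>0$ the initial term vanishes as well. The first assertion and its mirror image, used with $\varepsilon/2$, give $\tilde Q_g(\cdot,0-)=0$ on the support of $\varphi$. We conclude by (1.6). □

Put $b(t,x)=w_-(x+t)$ for $x>0$. By Lemma 2.3 we can choose $\iota_\delta\to0$ with $W_-\le b+\iota_\delta$ on the bounded region under consideration. We also take $\iota_\delta$ larger than $\sqrt\delta$ and than the modulus of continuity of $b$ at $\sqrt\delta$. Set
$$e=|W_--b|+\iota_\delta .$$
We have no pointwise smallness of $e$. The next lemma replaces it.

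**Lemma 2.4.** *There is a Lipschitz function $\Theta$ on $[0,T]\times[0,L]$ with $\sup|\Theta|=o(1)$ such that, almost everywhere,*
$$\Theta_t+\Theta_x\ge e,\qquad\text{and}\qquad\Theta_t+v\,\Theta_x\ge e/2\quad\text{whenever }-M\le\zeta\le W_+ .$$

*Proof.* By (2.2) there is $\Theta^0$ with $\Theta^0(0,0)=0$ and
$$\Theta^0_x=b-(r-m),\qquad\Theta^0_t=\Theta^0_x-\delta N.$$
Initially $\Theta^0=O(\delta)$. Integration along the lines $x+t=\text{const}$ gives $\|\Theta^0(t)\|_{L^1(0,L)}=O(\delta)$. Since $\Theta_x^0(t)$ is bounded in $L^2$, it follows that $\sup|\Theta^0|=o(1)$.

We have $\Pi_1(W)-\Pi_1(0)=2\delta(r-m)+\delta^2N$ and $\Pi_1(M,b+\iota_\delta)-\Pi_1(0)=2\delta(b+\iota_\delta)+O(\delta^2)$. Lemma 2.2 therefore yields
$$\Theta^0_t+\Theta^0_x\ge c_0e-C\iota_\delta .$$
So $\Theta=(\Theta^0+C\iota_\delta t)/c_0$ satisfies the first inequality. If $-M\le\zeta\le W_+$, then (1.4) and (2.3) show that both $(v-1)/\delta$ and $\Theta_x$ lie in $[-C,C(1+|W_-|)]$. Hence $(v-1)\Theta_x\ge-C\delta(1+|W_-|)\ge-e/2$. □

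For large $D$, let $g_D$ be the multiple of $(\zeta+D)_+$ for which
$$E(a):=\int g_D(\zeta)(a-\zeta)_+^\lambda\,d\zeta=\frac D{\lambda+2}\Big(1+\frac aD\Big)_+^{\lambda+2}.$$
Then $E'=1+O(1/D)$ on bounded sets. By (1.4), the associated entropy pair satisfies
$$|\eta_D-E(W_+)|+|Q_D-E(W_+)|\le C_D\,\delta(1+|W_-|). \tag{2.4}$$

**Lemma 2.5.** *Fix $D$ and $R>1$. Let $|\xi_*|\le L$ and $t_0=(-\xi_*)_+$, with $t_0+2R\delta\le T$. Uniformly in $\xi_*$, in $t\in[t_0+R\delta,t_0+2R\delta]$ and in intervals $I\subset[1-R,R-1]$,*
$$\int_I\eta_D(t,t+\xi_*+\delta z)\,dz\le\int_IE\big(F(\xi_*+\delta z)\big)\,dz+o(1).$$

*Proof.* Both integrands are bounded. So it suffices to replace $1_I$ by functions $0\le\phi\le1$ supported in $[-R,R]$ with a fixed Lipschitz constant. Use $\varphi=\delta^{-1}\phi((x-t-\xi_*)/\delta)$ in (1.5). The relevant region has diameter $O(\delta)$.

By Lemma 2.1, the integral of $|W|$ over a space interval of length $O(\delta)$ is $O(\sqrt\delta)$. With (2.4), the interior term is therefore $O(\sqrt\delta)$. In the initial term, $\eta_D=E(F)+O(\delta)$.

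For the boundary term, (1.6), (2.4) and Lemmas 2.2 and 2.3 give
$$Q_D(t,0+)\le E(F(-t))+o(1)+C_D\sum_\pm\big(\Pi_0(M,M)-\Pi_0|_{x=0\pm}\big).$$
Test the momentum equation on each half-line with $(1-|x|/\delta)_+$, and use $|q|+|\Pi_0-p(1)|\le C\delta|W|$. This shows that the last sum has integral $O(\delta^{3/2})$ over a time interval of length $O(\delta)$. Its contribution is $O(\sqrt\delta)$. □

### 2.3 Proof of Theorem 2.1

*Proof of (a).* By Lemma 2.3 and symmetry, it suffices to bound $W_+^*$ at a point $(t_*,x_*)$ with $x_*>0$. Put $\xi_*=x_*-t_*$ and $t_0=(-\xi_*)_+$, so that $\tau=t_*-t_0\ge\varepsilon$. We construct a test function that is positive at this point, vanishes at earlier times, and does not increase along the flow of an entropy that detects large values of $W_+$.

**Step 1: coordinates.** Let $F_*(z)=F(\xi_*+\delta z)$, $\vartheta_*(t)=\vartheta(t,t+\xi_*)$ and $z_*=-\vartheta_*(t_*)$. Then $U_+^\varepsilon(t_*,x_*)=(S_\tau F_*)(z_*-\varepsilon^2)$. Let $z_0$ be the corresponding minimizer in (2.1), and put $k=(z_*-z_0)/(\beta\tau)$. Since $\beta>1/2$,
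$$-M\le k\le U^\varepsilon_+(t_*,x_*)+2\varepsilon .$$
We must show $W_+^*(t_*,x_*)\le k+\varepsilon$, and may assume $k\le M$. Minimality of $z_0$ gives
$$\int_z^0\big(F_*(z_0+z')-k\big)\,dz'\le\frac{z^2+2\varepsilon^2z}{2\beta\tau}\qquad(z\le0). \tag{2.5}$$

Replace $x$ by
$$z=\frac{x-t-\xi_*}\delta-\vartheta_*(t)-z_0-\beta k(t-t_0).$$
Our point becomes $(t_*,0)$. Choose $R=R(M,T)$ such that $-(2M+1)T-1\le z\le3$ implies $|x-t-\xi_*|\le(R-1)\delta$. We work in this tube for $t>t_0+R\delta$, where $x>0$. There
$$\partial_t\eta_g+\partial_z\hat Q_g\le0,\qquad\hat Q_g=\int g\,\hat v\,\chi\,d\zeta,\qquad\hat v=\beta(W_+-k)-\theta(W_+-\zeta)+O(e).$$
Integrating the first inequality of Lemma 2.4 along the lines $x-t=\text{const}$ shows that $\iint e\,dz\,dt=o(1)$ over the tube.

We will choose $D$ large, then $h\in(0,1)$ small, then an exponent $j$ large, and finally $\delta$ small.

**Step 2: a potential.** We have $\eta_D=E(W_+)+O_D(e)$ and $\hat Q_D=H(W_+)+O_D(e)$, where
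$$H(a)=\int g_D(\zeta)\big(\beta(a-k)-\theta(a-\zeta)\big)(a-\zeta)^\lambda_+\,d\zeta .$$
Since $\theta(\lambda+1)=\beta$, we get $H'(a)=\beta(a-k)E'(a)$. Thus $H$ is minimal at $k$. Set $\eta^\circ=\eta_D-E(k)$ and $Q^\circ=\hat Q_D-H(k)$. For all states, $|\eta^\circ|\le C_D$ and $Q^\circ\ge-C_De$. If $|W_+|\le M$, then
$$\big|\eta^\circ-(W_+-k)\big|+\big|Q^\circ-\tfrac\beta2(W_+-k)^2\big|\le C/D+C_De. \tag{2.6}$$

Let $\phi$ be $1$ for $z\le2h$, $0$ for $z\ge3h$, and affine in between. Put $\mathcal M(t,z)=\int_z^\infty\eta^\circ\phi\,dz'$. For $z<2h$, the entropy inequality gives, in distributions,
$$\mathcal M_z=-\eta^\circ,\qquad\mathcal M_t\le Q^\circ+\bar e(t),\qquad\bar e(t):=\frac{C_D}h\int_{2h}^{3h}e\,dz. \tag{2.7}$$
Note that $\int\bar e\,dt=o(1)$.

**Step 3: almost monotone functions.** Let $(\eta,\hat Q)$ belong to $g=(\zeta-k-\varepsilon)_+^j$. Where $\eta>0$, we have $k+\varepsilon<W_+\le M$. The mean of $W_+-\zeta$ for the weight $g(\zeta)(W_+-\zeta)^\lambda_+$ equals
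$$\frac{(\lambda+1)(W_+-k-\varepsilon)}{j+\lambda+2}.$$
The second factor of $\chi$ is nondecreasing in $\zeta$, so it can only lower this mean. Therefore
$$\bar v:=\hat Q/\eta=\beta(W_+-k)+O(1/j+e).$$

For $t<\min(T,t_*+h/2)$ define
$$G_1=\tfrac12\beta\varepsilon(t-t_*)-z,\qquad G_2=z-(2M+1)(t-t_*),$$
$$G_3=\mathcal M-\frac{z^2}{2\beta(t_*+h-t)}+\frac{\varepsilon^3}4-\frac{\varepsilon^3}{8T}(t-t_0)-\int_{t_0+R\delta}^t\bar e .$$
The set $\mathcal O=\{G_1>-h,\ G_2>-h\}$ lies in the part $z<2h$ of the tube. On $\mathcal O\cap\{\eta>0\}$ write $\dot G=G_t+\bar vG_z$, with $\mathcal M_t$ replaced by its upper bound in (2.7).

By (2.6),
$$Q^\circ-\bar v\eta^\circ\le-\tfrac\beta2(W_+-k)^2+C/D+C_D(1/j+e).$$
With $P=-z/(t_*+h-t)$, the second term of $G_3$ contributes
$$\beta^{-1}\big(P\bar v-\tfrac12P^2\big)\le\tfrac\beta2(W_+-k)^2+C_h(1/j+e).$$
The quadratic terms cancel, and we obtain
$$\dot G_1\le-\frac{\beta\varepsilon}2+C\Big(\frac1j+e\Big),\qquad\dot G_2\le-1+C\Big(\frac1j+e\Big),\qquad\dot G_3\le\frac CD-\frac{\varepsilon^3}{8T}+C_{D,h}\Big(\frac1j+e\Big). \tag{2.8}$$

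**Step 4: conclusion.** At points of $\mathcal O$ with $t\le t_0+2R\delta$ we have $z\le-\beta\varepsilon\tau/2+2h<0$. There Lemma 2.5 and (2.5) give
$$G_3\le-\varepsilon^3/4+C/D+C_{D,\varepsilon}h+o(1).$$
Near $(t_*,0)$, on the other hand, $G_3\ge\varepsilon^3/8-C_Dh-o(1)$.

Choose $D,h,j$ in this order so that, for small $\delta$, the first bound is below $-h$, the second is positive, and (2.8) gives $\dot G_i\le Ke$ with $K$ independent of $\delta$. Let $\Gamma\ge0$ be smooth, nondecreasing, and positive exactly on $(-h/2,\infty)$. Put
$$\varphi=\prod_{i=1}^3\Gamma(G_i-2K\Theta).$$
By Lemma 2.4, $\varphi$ is supported in $\mathcal O$, vanishes for $t\le t_0+2R\delta$, is positive near $(t_*,0)$, and satisfies $\eta\dot\varphi\le0$.

To use $\varphi$ in the entropy inequality for $\eta$, first mollify $\mathcal M$. Since $\eta\ge0$ and $\Gamma'\ge0$, we may insert the mollified inequality (2.7). For fixed $\delta$, all remaining terms converge boundedly a.e. as the mollification is removed. Hence $\frac d{dt}\int\eta\varphi\,dz\le0$ in distributions, and so $\eta\varphi=0$. Thus $W_+\le k+\varepsilon$ near $(t_*,0)$. □

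*Proof of (b).* We first freeze the slow variables. Let $I$ be an interval with $|I|\ge\delta$ on which $\tau_0\le\tau(\xi)\le\tau_0+h$ and $|\vartheta(\xi)-\vartheta_0|\le h$, where $0<\tau_0\le T$ and $h\le 1$. Then
$$\int_I\big|(S_{\delta\tau(\xi)}F)(\xi-\delta\vartheta(\xi))-(S_{\delta\tau_0}F)(\xi-\delta\vartheta_0)\big|\,d\xi\le Ch|I|/\tau_0 . \tag{2.9}$$
Indeed, by finite propagation speed the integrand is at most the variation of $S_{\delta\tau_0}F$ within distance $C\delta h$ of $\xi-\delta\vartheta_0$. By Oleinik's inequality, the variation over a $C\delta$-neighborhood of $I-\delta\vartheta_0$ is at most $C|I|/(\delta\tau_0)$.

Apply (2.9) on intervals of length $\varepsilon^2$. Together with (a) and $W_\pm\le M$, it shows that the positive parts of $W_\pm(t)-U^0_\pm(t)$ tend to zero in $L^1_{\rm loc}$. Since $\int_I(S_{\delta\tau_0}F-F)=O(\delta)$, it also shows that $U^0_\pm(t)$ minus the linear acoustic solution tends to zero weakly.

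Now take $0\le\phi\in C_c^\infty$ with $\phi=1$ on $[-L,L]$. Test (2.2) with $\phi(x\pm(t-t'))$ for $0<t'<t$, and add the two equations. Near the valve this uses only conservation of mass. By (2.3) and Lemma 2.1,
$$\int(W_++W_-)(t)\,\phi\,dx=\int\big(w_+(x)\phi(x+t)+w_-(x)\phi(x-t)\big)\,dx+O(\delta).$$
The acoustic solution satisfies this identity without error, because its two outgoing waves add up to $A+B$. So $\int\sum_\pm(W_\pm-U^0_\pm)(t)\,\phi\,dx=o(1)$, and the negative parts tend to zero as well. □

## 3 The limit problem

### 3.1 Reformulation of control and state

We describe a sequence $\sigma_\delta\in\Sigma_{n_\delta}$ by a *duty cycle* $\alpha$ and a *frequency* $\nu$:
$$\omega_{\sigma_\delta}\overset*\rightharpoonup\alpha\ \text{ in }L^\infty(0,T),\qquad\delta\sum_i\operatorname{Dirac}(\sigma^i_{{\rm off},\delta})\overset*\rightharpoonup\nu\,ds+\text{(a singular measure)}. \tag{3.1}$$
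These limits exist along a subsequence, and $\int_0^T\nu\le\kappa$.

For $\omega\in[0,1]$ define $Y(t,x;\omega)=\frac12(Z_++Z_-,\,Z_+-Z_-)$. Here $Z_\pm=w_\pm(x\mp t)$, except that, with $s=t-|x|$,
$$Z_+=B(s)+\omega(A-B)(s)\quad(0<x<t),\qquad Z_-=A(s)+\omega(B-A)(s)\quad(-t<x<0).$$
For $|x|<t$ we also put
$$\ell(t,x)=\beta\,|x|\,|A(s)-B(s)|\,\nu(s).$$

For numbers $\alpha\in[0,1]$ and $\ell\ge0$, let $\mathcal P(\alpha,\ell)$ be the set of probability measures on $[0,1]$ with mean $\alpha$ whose restriction to $(0,1)$ has density at most $\ell$. Let $\pi_{\alpha,\ell}$ be the element whose distribution function on $[0,1)$ is
$$\Phi_c(\omega)=\min\{1,(\ell\omega+c)_+\}.$$
The mean determines $c\in[-\ell,1]$ uniquely, so $\pi_{\alpha,\ell}$ depends weakly continuously on $(\alpha,\ell)$. For $\ell>0$, a direct computation gives
$$\max\operatorname{supp}\pi_{\alpha,\ell}=\begin{cases}\min\{1,\sqrt{2\alpha/\ell}\},&2\alpha\ell\le1,\\ \min\{1,\alpha+1/(2\ell)\},&2\alpha\ell\ge1.\end{cases} \tag{3.2}$$
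The lower endpoint follows from the symmetry $(\omega,\alpha)\mapsto(1-\omega,1-\alpha)$.

The next lemma is an instance of the cut criterion of Karlin and Novikoff [12].

**Lemma 3.1.** *If $f:\mathbb R\to\mathbb R$ is convex and $\pi\in\mathcal P(\alpha,\ell)$, then $\int f\,d\pi_{\alpha,\ell}\le\int f\,d\pi$. In particular, every closed interval that carries $\pi$ also carries $\pi_{\alpha,\ell}$.*

*Proof.* The distribution function $\Phi$ of $\pi$ is $\ell$-Lipschitz on $[0,1)$. If $\Phi<\Phi_c$ at one point, then $\Phi\le\Phi_c$ to the right of it. So $\Phi-\Phi_c$ is nonnegative to the left of some $\omega_0$ and nonpositive to the right, and its integral is zero. Hence
$$\int f\,d(\pi-\pi_{\alpha,\ell})=-\int_0^1\big(f'-f'(\omega_0+)\big)(\Phi-\Phi_c)\,d\omega\ge0.$$
For the last claim, take for $f$ the distance to the interval. □

**Lemma 3.2.** *Let Assumption 1 and (3.1) hold, and fix $t\in(0,T]$. Consider a Young measure generated by a subsequence of the states $y_\delta(t,\cdot)$. For a.a. $|x|<t$, it is the image under $Y(t,x;\cdot)$ of an element of $\mathcal P(\alpha(s),\ell(t,x))$. For a.a. $|x|>t$, it is concentrated at $Y(t,x)$.*

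*Proof.* By (2.3) and Theorem 2.1(b), we may work with $U_\pm^0$. Only $U^0_+$ on $(0,t)$ and its mirror image can oscillate. Let $x_0\in(0,t)$ be a Lebesgue point of the Young measure such that $s_0=t-x_0$ is a Lebesgue point of both limits in (3.1). If $A(s_0)=B(s_0)$, the claim follows from the maximum principle.

Otherwise let $I=(x_0,x_0+h)$, and freeze $A,B$ at $s_0$ and $\tau,\vartheta$ at $(t,x_0)$. By (2.9) and local $L^1$-contraction, the mean error on $I$ tends to zero as $\delta\to0$ and then $h\to0$. The frozen function has the form $B+(A-B)\Omega$ with $0\le\Omega\le1$. By conservation, the mean of $\Omega$ over $I$ tends to the mean of $\alpha$ over $t-I$.

Where $0<\Omega<1$, the minimizer in (2.1) is an upward jump of the two-valued data. On the set belonging to one such jump, $\Omega$ is affine with slope $\pm(\delta\beta x_0|A-B|)^{-1}$. There is one upward jump per off-phase. So the law of $\Omega$ on $I$ has density on $(0,1)$ at most
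$$\beta x_0|A-B|\cdot\frac\delta h\Big(1+\#\big\{i:\operatorname{dist}(\sigma^i_{\rm off},t-I)\le C\delta\big\}\Big).$$
Such bounds pass to weak limits. Let $\delta\to0$ and then $h\to0$. □

This suggests the following problem for measurable $\alpha:(0,T)\to[0,1]$ and $\nu\ge0$:
$$\min\ J_0(\alpha,\nu):=\int_{(0,T]}\int_{-L}^L\int\psi\big(t,x,Y(t,x;\omega)\big)\,d\pi_{\alpha(s),\ell(t,x)}(\omega)\,dx\,d\mu(t) \tag{$P_0$}$$
subject to $\int_0^T\nu\le\kappa$ and, for all $t\in[t_1,T]$ and a.a. $x\in[-L,L]$,
$$Y_1(t,x;\omega)\le\bar r(t,x)\quad\text{for all }\omega\in\operatorname{supp}\pi_{\alpha(s),\ell(t,x)}. \tag{3.3}$$
For $|x|>t$, the function $Y$ does not depend on $\omega$, and $\pi$ is omitted.

Condition (3.3) says that $\int(Y_1-\bar r)_+\,d\pi=0$, and this expression is continuous in $t$ for fixed $s$. So for a feasible pair and a.a. $s$, (3.3) holds at *all* points $x=\pm(t-s)$ with $t\in[t_1,T]$ and $t>s$.

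### 3.2 Convergence of the optimal control problems

Let $\operatorname{val}_\delta(\varepsilon)$ be the infimum in $(P_{\delta,\varepsilon})$. Let $\operatorname{val}_0(\varepsilon)$ be the infimum in $(P_0)$ with $\bar r+\varepsilon$ in place of $\bar r$. We use $\inf\emptyset=\infty$.

**Theorem 3.1 (Low Mach number limit).** *Let Assumptions 1 and 2 hold.*

*(a) Let $\varepsilon_\delta\to0$, let $(\sigma_\delta,y_\delta)$ be feasible for $(P_{\delta,\varepsilon_\delta})$, and let (3.1) hold along a sequence $\delta\to0$. Then $(\alpha,\nu)$ is feasible for $(P_0)$, and $J_0(\alpha,\nu)\le\liminf J(y_\delta)$.*

*(b) Let $(\alpha,\nu)$ be feasible for $(P_0)$. Then there are $\varepsilon_\delta\to0$ and pulse-width modulated controls $\sigma_\delta\in\Sigma_{n_\delta}$ with $\omega_{\sigma_\delta}\overset*\rightharpoonup\alpha$ and the following property. Every choice of associated entropy solutions $y_\delta$ is feasible for $(P_{\delta,\varepsilon_\delta})$ and satisfies $J(y_\delta)\to J_0(\alpha,\nu)$.*

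*(c) If $(P_0)$ is feasible, it has a solution, and $\operatorname{val}_\delta(\varepsilon_\delta)\to\operatorname{val}_0(0)$ for suitable $\varepsilon_\delta\to0$. Every limit (3.1) of asymptotically optimal controls for these problems solves $(P_0)$. In any case, $\operatorname{val}_\delta(\varepsilon)\to\operatorname{val}_0(\varepsilon)$ for all but countably many $\varepsilon\in\mathbb R$.*

*Proof of (a).* Fix $t>0$. By Lemma 2.1, the functions $\psi(t,\cdot,y_\delta(t))$ are equi-integrable. Along any subsequence that generates a Young measure, apply Lemmas 3.2 and 3.1 to $\psi\circ Y$ and to $(Y_1-\bar r)_+$. Both are convex in $\omega$. This gives the lower bound and (3.3) at time $t$. At $t=0$ the states converge uniformly. Fatou's lemma completes the proof. □

*Proof of (b).* Fix $\varepsilon>0$. Call $\omega$ *admissible* at $(t,x)$ if $Y_1(t,x;\omega)\le\bar r(t,x)+\varepsilon$. On $|x|=t$ and $x=0\pm$ we use the limits of $Y$ from the region $0<|x|<t$.

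**Step 1: smoothing.** Since $\nu\in L^1$, there are nonexceptional times $s_i\to T$ with $(T-s_i)\nu(s_i)\to0$. Passing to the limit in (3.3) at $t=T$, we find $\omega_T\in\{0,1\}$ with $Y_1(T,0\pm;\omega_T)\le\bar r(T,0\pm)$. Extend $(\alpha,\nu)$ by $(\omega_T,0)$ for $s>T$, and set
$$\alpha_h(s)=\frac1h\int_{s+h}^{s+2h}\alpha,\qquad\nu_h(s)=\frac{1-2h}h\int_{s+h}^{s+2h}\nu+\frac{h\kappa}T .$$
These functions are continuous and converge a.e. to $(\alpha,\nu)$, so $J_0(\alpha_h,\nu_h)\to J_0(\alpha,\nu)$. If $\kappa>0$, then $\nu_h>0$ and $\int_0^T\nu_h<\kappa$. Let $\ell_h$ belong to $\nu_h$. For small $h$ and all $t\in[t_1,T]$ we claim:

1. If $0<|x|\le t$, every point of $\operatorname{supp}\pi_{\alpha_h(s),\ell_h(t,x)}$ is admissible at $(t,x)$.
2. If $\omega\in\{0,1\}$ is not admissible at $(t,0+)$ or at $(t,0-)$, then $\alpha_h=1-\omega$ on $[t-h,t+h]\cap[0,T]$.

For claim 1, consider the interval
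$$I=\{\omega\in[0,1]:Y_1(t,x;\omega)\le\bar r(t,x)+\varepsilon/2\}.$$
Let $s'\in(s+h,s+2h)$ with $s'<T$. Choose $(t',x')$ within $O(h)$ of $(t,x)$, on the same side of the valve, with
$$t'\in[t_1,T],\qquad t'-|x'|=s',\qquad0<|x'|\le|x|.$$
One can take $t'=t$ if $s'<t$, and $t'$ slightly above $s'$ otherwise. By uniform continuity, $I$ carries $\pi_{\alpha(s'),\ell(t',x')}$ for a.a. $s'$. For $s'>T$ we use the Dirac measure at $\omega_T$, which then lies in $I$.

If $|A-B|(s)\le\varepsilon$, claim 1 follows from $I\ne\emptyset$. Otherwise the average of these measures over $s'$ belongs to $\mathcal P(\alpha_h(s),(1+o(1))\ell_h(t,x))$, uniformly as $h\to0$. Apply Lemma 3.1. By (3.2), removing the factor $1+o(1)$ moves the endpoints of the support by $o(1)$. This proves claim 1.

For claim 2, let $x'\to0$ in (3.3) with $s'\in(t,t+3h)$, $s'<T$, fixed. Then $\pi_{\alpha(s'),0}$ has no atom at $\omega$, so $\alpha(s')=1-\omega$ for a.a. such $s'$. For $s'>T$ the same follows from the choice of $\omega_T$.

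**Step 2: the controls.** Define cycles $[s_i,s_{i+1})$ by $\int_0^{s_i}\nu_h=i\delta$ if $\kappa>0$, and by $s_i=iT/n_\delta$ if $\kappa=0$. Open the valve for the first fraction $\alpha_h(s_i)$ of each cycle, and close it for the rest. For small $\delta$ this control lies in $\Sigma_{n_\delta}$, and $\omega_{\sigma_\delta}\overset*\rightharpoonup\alpha_h$.

Let $\kappa>0$ and $\xi_\delta\to-s\in(-T,0)$. Up to subsequences, $F(\xi_\delta+\delta\,\cdot)$ converges in $L^1_{\rm loc}$ to a square wave. Its levels are $B(s)$ and $A(s)$, its period is $1/\nu_h(s)$, and its duty cycle is $\alpha_h(s)$.

Unless this wave is constant, write its image under $S_x$ as $B+(A-B)\Omega$. There is one rarefaction fan per period, and there are no upward jumps. So $\Omega$ rises once per period from its minimum to its maximum, or falls if $A<B$, and its law has density exactly $\ell_h$ in between. Atoms can occur only at $0$ and $1$. The law of $\Omega$ is therefore $\pi_{\alpha_h(s),\ell_h(t,x)}$.

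Consequently the Young measures in Lemma 3.2 are given by $\pi_{\alpha_h,\ell_h}$. For $\kappa=0$ the same holds because $\mathcal P(\alpha,0)$ has only one element. By equi-integrability and dominated convergence, $J(y_\delta)\to J_0(\alpha_h,\nu_h)$.

**Step 3: the state constraint.** Let $(t_\delta,x_\delta)\to(t,x)$ in $[t_1,T]\times[-L,L]$, with $x_\delta>0$ by symmetry. We show that
$$\limsup\tfrac12(W_+^*+W_-^*)(t_\delta,x_\delta)\le\bar r(t,x)+\varepsilon. \tag{3.4}$$
Lemma 2.3 bounds $W_-^*$ by $w_-(x+t)+o(1)$. For $W_+^*$ we distinguish three cases.

*Case 1: $x>t$, or $x=0$, or $\kappa=0$.* By Lemma 2.3, it suffices that all limiting values of $F$ near $x-t$ respect the bound. Values coming from the initial data do so by (3.3) and continuity. If $x=0$, the valve positions used near time $t$ are admissible by claim 2. If $\kappa=0$ and $0<x\le t$, a position used in cycle $i$ lies in $\operatorname{supp}\pi_{\alpha_h(s_i),0}$. It is admissible at $(t,t-s_i)$ by claim 1, and we let $s_i\to t-x$.

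*Case 2: $\kappa>0$ and $0<x<t$.* The rescaled Burgers solutions converge in $L^1_{\rm loc}$ to the periodic solution of Step 2. By Oleinik's inequality, their local suprema are asymptotically bounded by its supremum. Theorem 2.1(a), with arbitrarily small parameter, and claim 1 give (3.4).

*Case 3: $\kappa>0$ and $0<x=t$.* The value $w_+(0+)$ respects the bound. By Assumption 1 it equals $A(0+)$ or $B(0+)$. If it is the larger of the two, Lemma 2.3 suffices. If it is the smaller, every limit of the rescaled data lies below a full square wave. The comparison principle for $S_\tau$ then reduces the claim to Case 2.

Since $\rho^\theta=1+\frac{\theta\delta}2(W_++W_-)$, inequality (3.4) gives $r_\delta\le\bar r+2\varepsilon$ for small $\delta$. All these arguments apply to arbitrary sequences of solutions, so the convergence is uniform in the choice of solution. A diagonal choice of $\varepsilon$ and $h$ proves (b). □

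*Proof of (c).* Apply (b) to a minimizing sequence for $(P_0)$ and diagonalize. Part (a) then gives a minimizer, the convergence of the values, and the statement on limits. For $\varepsilon'<\varepsilon$, parts (a) and (b) also give
$$\operatorname{val}_0(\varepsilon)\le\liminf\operatorname{val}_\delta(\varepsilon)\le\limsup\operatorname{val}_\delta(\varepsilon)\le\operatorname{val}_0(\varepsilon').$$
The monotone function $\operatorname{val}_0$ has at most countably many discontinuities. □

### 3.3 Optimality conditions and the number of cycles

For $s\in(0,T)$ and numbers $(\alpha,\nu)\in[0,1]\times[0,\infty)$, put
$$\mathcal L(s,\alpha,\nu)=\int_{(s,T]}\ \sum_{x=\pm(t-s)}\ \int\psi\big(t,x,Y(t,x;\omega)\big)\,d\pi_{\alpha,\ell(t,x)}(\omega)\,d\mu(t)$$
if (3.3) holds at all points $x=\pm(t-s)$ with $t\in[t_1,T]$ and $t>s$. Otherwise put $\mathcal L=\infty$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Then $\mathcal L(s,\cdot,\cdot)$ is convex, and $(P_0)$ is a convex problem. Suppose that some feasible pair satisfies $\int_0^T\nu<\kappa$. Then a feasible pair $(\bar\alpha,\bar\nu)$ is globally optimal if and only if there is $\Lambda\ge0$ with*
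$$\Lambda\Big(\kappa-\int_0^T\bar\nu\Big)=0,\qquad(\bar\alpha(s),\bar\nu(s))\in\operatorname*{argmin}_{\alpha\in[0,1],\ \nu\ge0}\big(\mathcal L(s,\alpha,\nu)+\Lambda\nu\big)\quad\text{for a.a. }s.$$

*Proof.* A convex combination of $\pi_{\alpha_1,\ell_1}$ and $\pi_{\alpha_2,\ell_2}$ belongs to the class $\mathcal P$ with the combined parameters. Lemma 3.1 therefore gives convexity of the cost and of the constraint.

By Fubini's theorem, $J_0$ differs from $\int_0^T\mathcal L\,ds$ by a constant on feasible pairs. The only constraint that couples different times is $\int\nu\le\kappa$, and Slater's condition provides its multiplier $\Lambda$. The integrand $\mathcal L$ is normal: it is a Carathéodory function plus the indicator of the common zero set of countably many such functions. So minimization and integration may be interchanged [17, Theorem 14.60]. The converse is immediate. □

The state constraint is an explicit lower bound on the frequency. At a point $(t,x)$, let $r_{\rm lo}\le r_{\rm hi}$ be the two numbers $Y_1(t,x;0)$ and $Y_1(t,x;1)$, and let $r_\alpha=Y_1(t,x;\alpha)$. Condition (3.3) is void if $\bar r\ge r_{\rm hi}$. If $r_\alpha<\bar r<r_{\rm hi}$, then (3.2) turns it into
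$$(\gamma+1)\,|x|\,\nu\ \ge\ \begin{cases}\dfrac1{\bar r-r_\alpha},&\bar r-r_\alpha\le r_\alpha-r_{\rm lo},\\[2ex]\dfrac{4(r_\alpha-r_{\rm lo})}{(\bar r-r_{\rm lo})^2},&\bar r-r_\alpha\ge r_\alpha-r_{\rm lo}.\end{cases} \tag{3.5}$$
In the remaining cases it holds only if $\bar r=r_\alpha=r_{\rm lo}$. Let $\nu_\alpha(s)\in[0,\infty]$ be the least $\nu$ with $\mathcal L(s,\alpha(s),\nu)<\infty$, and $\infty$ if there is none.

**Corollary 3.1 (Minimal number of cycles).** *Let Assumption 1 hold, and let $L,t_1,\bar r$ be as in Assumption 2. Let (3.3) hold for $|x|>t$, and let $\alpha$ be a duty cycle. Suppose that $\sigma_\delta\in\Sigma_{n_\delta}$, $\omega_{\sigma_\delta}\overset*\rightharpoonup\alpha$, and associated entropy solutions satisfy (1.3) with $\varepsilon_\delta\to0$. Then*
$$\liminf_{\delta\to0}\ \delta\,n_\delta\ \ge\ \int_0^T\nu_\alpha(s)\,ds .$$
*If the integral is finite, there are such controls for which $\delta n_\delta$ converges to it.*

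*Proof.* If the lower limit is finite, apply Theorem 3.1(a) along a subsequence that attains it. That part does not use $n_\delta\to\infty$. For the converse, apply Theorem 3.1(b) to $(\alpha,\nu_\alpha)$ with $\kappa=\int\nu_\alpha$ and $n_\delta=\lceil\kappa/\delta+\delta^{-1/2}\rceil$. □

**Remark 3.1.** Take the steady flow $w_\pm=\pm1$, which is to be halved, so that $\alpha=1/2$. Let
$$\bar r=\tfrac12+\min\{\tfrac12,\ c/|x|\},\qquad0<2c<T.$$
Upstream of the valve, $r_{\rm lo}=0$, $r_\alpha=1/2$ and $r_{\rm hi}=1$. Downstream, the constraint is void.

In linear acoustics the task is impossible, since any closure before time $T-2c$ violates the bound. The averaged model $\omega\equiv1/2$ is strictly feasible and imposes no condition on the frequency. For the Euler equations, (3.5) and Corollary 3.1 show that the task can be carried out with vanishing tolerance, and that the least number of cycles is
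$$\frac{T-2c}{(\gamma+1)\,c\,\delta}+o(1/\delta).$$
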